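# Pointwise Proper Agnostic Learning with Pure Privacy: Item-Level and User-Level Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure private learners reach their optimal sample complexity by leaving the concept class, and their hypotheses are only guaranteed to resemble a concept under the training distribution. We ask for a private hypothesis that agrees with a hidden near-optimal concept at *each* point of the domain with probability $1-\gamma$. For a class of VC dimension $d$ and representation dimension $R$, we show that $\widetilde O\big(\frac{dR}{\alpha\varepsilon}+\frac{d}{\alpha^2}\big)$ examples suffice, with a logarithmic dependence on $1/\gamma$. The product $dR$ is necessary in the worst case whenever $R\ge d^2$. Under user-level privacy, once each user holds $d^2$ examples, we obtain the pointwise guarantee within the user complexity that Li, Wang and Ye proved for ordinary agnostic learning. Our item-level learner works for every $\varepsilon>0$. As a consequence, it nearly determines the sample complexity of ordinary pure private learning at large $\varepsilon$ for all classes of bounded VC dimension.

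## 1 Introduction

Differential privacy (DP) [DMNS06] limits how much the output of an algorithm can depend on any one person. Private learning [KLN+11] imposes this limit on a learner and asks how much data the learner then needs.

Under pure DP, the answer depends on whether the learner must be *proper*, that is, must output a member of the concept class $\mathcal C$. For point functions over a domain $\mathcal X$, a proper learner needs $\Omega(\log|\mathcal X|)$ examples and an improper one needs $O(1)$ [BBKN14]. In general, the cost of improper learning is governed by the probabilistic representation dimension $R=\mathrm{RepD}(\mathcal C)$ [BNS19].

Li, Wang and Ye [LWY24] showed that $\widetilde\Theta\big(\frac{R}{\alpha\varepsilon}+\frac{d}{\alpha^2}\big)$ examples are necessary and sufficient for excess error $\alpha$ in the agnostic model, where $d=\mathrm{VC}(\mathcal C)$. Their learner scores a hypothesis $h$ by the surrogate error
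$$\min_{c\in\mathcal C}\ \big(\mathrm{err}_{\boldsymbol z}(c)+\mathrm{dis}_{\boldsymbol x}(c,h)\big).$$
The released hypothesis therefore comes with a *witness*: a near-optimal concept $c$ that is close to $h$ and is never released.

This closeness is measured under the training distribution. The reasons for wanting a proper learner, however, often concern other points. The class may encode a constraint that should hold on rare inputs, or the structure that lets us extrapolate to a shifted population. The witness has these properties, but $h$ need not inherit them. This leads to our question:

> *How much data does a pure private learner need if its hypothesis must agree with a near-optimal witness, with high probability, at each point of the domain?*

We call such a learner *pointwise proper*, and write $\gamma$ for the allowed probability of disagreement at a point. The expected disagreement with the witness is then at most $\gamma$ under every test distribution. For the learners we construct, even $K$ adaptively chosen queries receive the same answers from $h$ as from $c$, except with probability $K\gamma$.

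### 1.1 Our Results

Formal definitions appear in Section 2. We assume $\varepsilon\le1$ unless stated otherwise.

**Item-Level DP.** Every class has a pointwise proper agnostic learner that uses $\widetilde O\big(\frac{dR}{\alpha\varepsilon}+\frac d{\alpha^2}\big)$ examples. The bound involves neither $|\mathcal C|$ nor $|\mathcal X|$, and it is nearly linear in $\log(1/\gamma)$. For bounded VC dimension, pointwise properness thus costs only logarithmic factors.

**Large Privacy Parameters.** The same bound holds for every $\varepsilon>0$, which is new even for ordinary learning. The analysis of [LWY24] spends $\widetilde O(R/\alpha)$ examples on generalization, however large $\varepsilon$ is. We show that for bounded VC dimension the sample complexity is $\widetilde\Theta\big(\frac{R}{\alpha\varepsilon}+\frac1{\alpha^2}\big)$ for all $\varepsilon\ge 1$ as well.

**User-Level DP.** With $m$ examples per user, pointwise properness adds $\widetilde O\big(\frac{dR}{m\alpha\varepsilon}\big)$ users to the bound of [LWY24]. This term is absorbed once $m\ge d^2$.

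**Lower Bound.** For all sufficiently large $d$ and all $R\ge d^2$, some class with dimensions at most $d$ and $R$ requires $\widetilde\Omega\big(\frac{dR}{\alpha\varepsilon}+\frac d{\alpha^2}\big)$ examples. Our item-level bound is therefore optimal in the worst case in this range. In particular, no post-processing makes the learner of [LWY24] pointwise proper.

Table 1 collects the bounds.

| Task | Lower bound | From earlier work | Our upper bound |
|---|---|---|---|
| Pointwise proper, item-level | $\frac{dR}{\alpha\varepsilon}+\frac d{\alpha^2}$ (Theorem 5.3) | $\frac{\log\lvert\mathcal C\rvert}{\alpha\varepsilon}+\frac d{\alpha^2}$; see also Section 1.3 | $\frac{dR}{\alpha\varepsilon}+\frac d{\alpha^2}$ (Theorem 3.6) |
| Pointwise proper, user-level | $\frac{dR}{m\alpha\varepsilon}+\frac d{m\alpha^2}$ (Theorem 5.3) | — | $\frac R\varepsilon+\frac{dR}{m\alpha\varepsilon}+\frac R{\sqrt m\alpha\varepsilon}+\frac d{m\alpha^2}$ (Theorem 4.3) |
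| Ordinary, item-level, $\varepsilon\ge1$ | $\frac{R}{\alpha\varepsilon}+\frac d{\alpha^2}$ [BNS19, AB99] | $\frac R\alpha+\frac d{\alpha^2}$ [LWY24] | $\frac{dR}{\alpha\varepsilon}+\frac d{\alpha^2}$ (Corollary 3.7) |

*Table 1. Bounds up to logarithmic factors. The first two lower bounds are for a worst-case class with $R\ge d^2$. In the last row, our bound is the better one when $\varepsilon$ exceeds $d$.*

### 1.2 Technical Overview

**Item-Level DP.** A probabilistic representation lets us encode each concept by a randomized *sketch*. This is a hypothesis that carries $\widetilde O(R)$ bits and is correct at each point with high probability. The guarantee holds when the concept is chosen independently of the sketch's randomness. The exponential mechanism [MT07] reweights sketches by factors as large as $e^{R}$, so it may favor exactly the sketches that failed. We need a private distribution that reweights honest sketches by only a polynomial factor.

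Our target is the sketch of a concept drawn from a distribution that trades empirical error against the mutual information between concept and sketch. The main observation is that a small block of the data predicts this target well. A block of $t$ examples cuts $\mathcal C$ into cells of diameter $\widetilde O(d/t)$. The error is nearly constant on a cell, so within each cell the target nearly maximizes mutual information. It is therefore close to the capacity-achieving distribution of that cell, which does not depend on the other examples. The resulting prediction is within KL divergence $\widetilde O\big(\frac{dR}{\alpha t}\big)+O(1)$ of the target.

We form about $2^j$ disjoint blocks of size $\widetilde O\big(\frac{dR}{\alpha\varepsilon 2^j}\big)$ for each $j$. After any $s$ blocks are discarded, some remaining block still predicts a typical sketch within a factor $e^{O(\varepsilon s)}\mathrm{poly}(n)$. A Lipschitz extension can tolerate exactly this rate of decay. It yields a private distribution with only polynomial reweighting.

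**User-Level DP.** We first run the learner of [LWY24], and then use fresh users to find a witness near its output. A block of users contains $m$ times as many independent points, so its cells are $m$ times smaller. This offsets the factor $d$.

**Lower Bound.** A concept consists of $k$ keys and $k$ secrets, each of about $R$ bits. A training example reveals all the secrets but only one key. A test point contains one secret, encrypted under every key. A few random keys suffice to classify test points, so the representation dimension is $O(R)$. We prove that a learner must either leak $\Omega(kR)$ bits about the secrets or leak $\Omega(R)$ bits about a single key. Each key occurs in only a $1/k$ fraction of the informative examples, so both options require $\Omega\big(\frac{kR}{\alpha\varepsilon}\big)$ examples.

### 1.3 Related Work

Beimel et al. [BBKN14] separated proper from improper pure private learning, and [BNS19] characterized the improper cost. Feldman and Xiao [FX14] identified that cost with one-way communication complexity, and our sketches are their protocols. Agnostic bounds were proved in [LWY24, LWY25], and user-level bounds in [GKM21, GKK+23, LWY24].

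We know of no earlier study of pointwise properness, but a polynomial upper bound can be assembled from known results. One runs the $(\varepsilon,\delta)$-private proper learner of [GGKM21] with $\log(1/\delta)=\widetilde O(R)$, sketches its output, and mixes in a uniformly random message to remove $\delta$ (see [LWMW25] on such purification). The resulting bound contains the sixth power of the Littlestone dimension $\mathrm{Ldim}$. Even a proper learner matching the nearly linear improper bound of Moran and Yan [MY26] would give $\widetilde O\big(\frac{\mathrm{Ldim}\cdot R}{\alpha\varepsilon}\big)$ in this way. Our bound has $d$ in place of $\mathrm{Ldim}$, which can be of order $R$ when $d=1$.

Recent work characterizes the cost of improper learning under approximate DP [DS26, YDL26]. Those results concern error under the training distribution, with $\varepsilon$ constant.

Several of our tools have precedents. Lemma 3.1 is a form of the redundancy–capacity theorem [Kem74, CT06]. Minimizing over deletions is a standard Lipschitz extension [CZ13, RS16]. Probability mass that survives deletions is central to [DS26], and our information bonus resembles the rank bonus of [MY26]. The lower bound uses the familiar fact that random functions are extractors, together with the bit-by-bit decoding of thresholds from [FX14].

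## 2 Preliminaries

**Notation.** The domain $\mathcal X$ is countable, $d=\mathrm{VC}(\mathcal C)\ge1$, and $R=\mathrm{RepD}(\mathcal C)<\infty$. Then $R\ge\ln 2$ and $d=O(R)$ [FX14]. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $d,R,m,1/\alpha,1/\beta,1/\gamma$ and $\max(1,1/\varepsilon)$. Entropies are in nats, except in Section 5 and Appendix D, where they are in bits.

A dataset $\boldsymbol z=(\boldsymbol z_1,\dots,\boldsymbol z_n)$ has $n$ users with $m$ labeled examples each, and $\boldsymbol x$ denotes its $nm$ unlabeled points. The item-level setting is $m=1$. Two datasets are neighbors if they differ in the data of one user. Using addition and removal instead changes our bounds only by constant factors.

**Definition 2.1** ([DMNS06]). An algorithm $\mathsf A$ is $\varepsilon$-differentially private if $\Pr[\mathsf A(\boldsymbol z)\in\mathcal O]\le e^\varepsilon\Pr[\mathsf A(\boldsymbol z')\in\mathcal O]$ for all neighbors $\boldsymbol z,\boldsymbol z'$ and all events $\mathcal O$.

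### 2.1 Learning

Write $\mathrm{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$ and $\mathrm{opt}=\inf_{c\in\mathcal C}\mathrm{err}_{\mathcal D}(c)$. For a distribution $Q$ on $\mathcal X$, let $\mathrm{dis}_Q(c,h)=\Pr_{x\sim Q}[c(x)\ne h(x)]$. The empirical versions are $\mathrm{err}_{\boldsymbol z}$ and $\mathrm{dis}_{\boldsymbol x}$, and $\mathcal D_{\mathcal X}$ is the marginal of $\mathcal D$. Given i.i.d. examples from any $\mathcal D$, an $(\alpha,\beta)$-agnostic learner returns $h$ with $\mathrm{err}_{\mathcal D}(h)\le\mathrm{opt}+\alpha$ with probability at least $1-\beta$.

**Definition 2.2** (Pointwise Proper Learning). An $(\alpha,\beta,\gamma)$-*pointwise proper* agnostic learner is a randomized map from datasets to pairs $(h,c)$, where $h:\mathcal X\to\{0,1\}$ and $c\in\mathcal C$, with two properties.

1. Given i.i.d. examples from any $\mathcal D$, we have $\mathrm{err}_{\mathcal D}(c)\le\mathrm{opt}+\alpha$ with probability at least $1-\beta$.
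2. For every dataset and every $x\in\mathcal X$, we have $\Pr[h(x)\ne c(x)]\le\gamma$.

The witness $c$ is not released. We call the learner $\varepsilon$-differentially private if $\boldsymbol z\mapsto h$ is.

Property 2 gives $\mathbb E\,\mathrm{dis}_Q(c,h)\le\gamma$ for every $Q$. By Markov's inequality, when $\gamma\le\alpha\beta$, outputting $h$ is a $(2\alpha,2\beta)$-agnostic learner.

Our algorithms satisfy a stronger form of Property 2, in which the point may depend on the witness:
$$\Pr\big[h(\xi(c))\ne c(\xi(c))\big]\le\gamma\quad\text{for every dataset and every }\xi:\mathcal C\to\mathcal X.\tag{1}$$
This gives the claim about adaptive queries in Section 1. Once the coins of the querying procedure are fixed, each query it would put to $c$ is a function of $c$, and a union bound applies.

### 2.2 Probabilistic Representation Dimension

**Definition 2.3** ([BNS19]). A distribution $\mathcal P$ over finite hypothesis classes *represents* $\mathcal C$ if the following holds for every $c\in\mathcal C$ and every $Q$. With probability at least $3/4$, the class $\mathcal H\sim\mathcal P$ contains some $h$ with $\mathrm{dis}_Q(c,h)\le1/4$. The dimension $\mathrm{RepD}(\mathcal C)$ is the least value of $\max_{\mathcal H\in\mathrm{supp}(\mathcal P)}\ln|\mathcal H|$ over such $\mathcal P$.

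We use the following consequence, essentially due to [FX14]. Appendix A gives a proof.

**Lemma 2.4** (Sketches). Let $0<\delta<1$ and $B=(R+1)\lceil8\ln(1/\delta)\rceil$. There are a probability measure $\pi$ on $\{0,1\}^{\mathcal X}$ and, for each $c\in\mathcal C$, a probability density $w_c\le e^B$ with respect to $\pi$, such that
$$\Pr_{h\sim w_c}[h(x)\ne c(x)]\le\delta\qquad\text{for all }x\in\mathcal X.$$

### 2.3 Tools from Information Theory

All densities are with respect to $\pi$. We write $\mathrm{KL}(u\|g)=\int u\ln(u/g)\,d\pi$, even when $g$ is not normalized.

For nonempty $V\subseteq\mathcal C$, let $\Delta(V)$ be the set of finitely supported distributions on $V$. Define
$$w_\mu=\sum_c\mu(c)w_c,\qquad I(\mu)=\sum_c\mu(c)\,\mathrm{KL}(w_c\|w_\mu),\qquad \mathrm{Cap}(V)=\sup_{\mu\in\Delta(V)}I(\mu).$$
Thus $I(\mu)\in[0,B]$ is the mutual information between $c\sim\mu$ and $h\sim w_c$.

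Suppose that $\mu=\sum_Vp_V\nu_V$, where the sets $V$ are disjoint and $\nu_V\in\Delta(V)$. Let $\mathbf V$ be the set containing $c$. The chain rule gives
$$I(\mu)=H(p)-H(\mathbf V\mid h)+\sum_Vp_VI(\nu_V).\tag{2}$$

## 3 Item-Level Privacy

In this section we construct the mechanism behind our upper bounds. To reuse it in Section 4, we allow any $m$ and any loss of the form
$$L_{\boldsymbol z}(c)=\frac1n\sum_{i=1}^n\phi(c,\boldsymbol z_i),$$
where $\phi(c,\boldsymbol z_i)\in[0,1]$ depends on $c$ only through its labels on the points of user $i$. At the item level, $L_{\boldsymbol z}$ will be the empirical error.

Fix sketches with $\delta\le1/(10n^2m^2)$ and a parameter $\lambda>0$. We score a distribution over concepts, and then a set of concepts, by
$$F_{\boldsymbol z}(\mu)=I(\mu)-\lambda\,\mathbb E_{c\sim\mu}L_{\boldsymbol z}(c),\qquad\Phi_{\boldsymbol z}(V)=\sup_{\mu\in\Delta(V)}F_{\boldsymbol z}(\mu).$$
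For a fixed set $V$, the score $\Phi_{\boldsymbol z}(V)$ has sensitivity at most $\lambda/n$.

The information bonus is useful because all near-maximizers of $I$ on a set produce similar sketches.

**Lemma 3.1.** For every nonempty $V\subseteq\mathcal C$ there is $\mu_V\in\Delta(V)$ such that
$$\mathrm{KL}(w_\nu\,\|\,w_{\mu_V}+\delta)\le\mathrm{Cap}(V)-I(\nu)+1\qquad\text{for all }\nu\in\Delta(V).$$

We fix these distributions $\mu_V$ before seeing the data. A *block* is a set $T$ of users. Its *cells* are the equivalence classes of concepts that label all points of these users identically. Define the measure
$$\sigma_T=\sum_{\text{cells }V\text{ of }T}e^{\Phi_{\boldsymbol z}(V)-\Phi_{\boldsymbol z}(\mathcal C)}\mu_V.$$
A user outside $T$ affects only the coefficients, and only by a factor of at most $e^{2\lambda/n}$. Since a sketch almost determines the cell of its concept, the coefficients have a bounded sum.

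**Lemma 3.2.** If $U$ is a nonempty union of cells of a block, then $\sum_{\text{cells }V\subseteq U}e^{\Phi_{\boldsymbol z}(V)}\le e^{1+\Phi_{\boldsymbol z}(U)}$. In particular, $\sigma_T$ has total mass at most $e$.

For a finitely supported measure $\sigma$ on $\mathcal C$, put $g_\sigma=\sum_c\sigma(c)(w_c+\delta)$. The next lemma says that a block with small cells predicts the sketches of every near-optimal distribution. The number of cells does not appear in the bound.

**Lemma 3.3** (Prediction from a Block). Suppose that $L_{\boldsymbol z}$ varies by at most $\eta$ on each cell of $T$. If $F_{\boldsymbol z}(\mu)\ge\Phi_{\boldsymbol z}(\mathcal C)-1$, then
$$\mathrm{KL}(w_\mu\,\|\,g_{\sigma_T})\le\lambda\eta+2.$$

We now combine blocks of many sizes. Given a target excess loss $\tau$, set
$$\Lambda=\lceil\log_2n\rceil,\qquad\zeta=\tfrac12e^{-20\Lambda},\qquad\rho=\tfrac12\beta\zeta,\qquad\delta=\frac{\gamma\rho}{10n^2m^2}.$$
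Take $B$ from Lemma 2.4, and put $\kappa=\varepsilon/8$ and $\lambda=4B/\tau$. Let $J$ be the least positive integer with $\kappa2^J\ge2B$. For a parameter $A\ge1$ and each level $j=0,\dots,J-1$, reserve $2^{j+2}$ blocks of $\lceil A/\eta_j\rceil$ users each, where
$$\eta_j=\min\Big(\frac\tau2,\ \frac{\kappa2^j}{4\Lambda\lambda}\Big).$$
These blocks $T_1,\dots,T_M$ are disjoint and fixed in advance. Let $\sigma_*$ be the measure that puts mass $\rho$ on an arbitrary fixed concept.

---

**Algorithm 1: PrivateSketch**

**Input:** dataset $\boldsymbol z$.

1. Let $G=\{c:L_{\boldsymbol z}(c)\le\min L_{\boldsymbol z}+\tau\}$. Choose $\sigma_0\in\Delta(G)$ with $F_{\boldsymbol z}(\sigma_0)\ge\Phi_{\boldsymbol z}(\mathcal C)-1$.
2. Let $\sigma_i=\sigma_{T_i}$ for $1\le i\le M$, and let $\sigma=\sigma_*+\sum_{i=0}^M\sigma_i$.
3. **Release** $h$, drawn with density proportional to
$$f_{\boldsymbol z}(h)=\min_{S\subseteq\{0,\dots,M\}}\ e^{\kappa|S|}\Big(g_{\sigma_*}(h)+\sum_{i\in\{0,\dots,M\}\setminus S}g_{\sigma_i}(h)\Big).$$
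4. Draw the witness $c$ with probability $\sigma(c)(w_c(h)+\delta)/g_\sigma(h)$.

---

**Lemma 3.4.** There is an absolute constant $C_0$ for which the following holds. Let $\varepsilon>0$, $\tau,\beta,\gamma\in(0,1)$, $A\ge1$, and
$$n\ge C_0\,\frac A\tau\Big(1+\frac{R\,\ln^2n\,\ln(nm/(\beta\gamma))}{\varepsilon}\Big).\tag{3}$$
Then Algorithm 1 is well defined, is $\varepsilon$-differentially private, and satisfies (1). Moreover, if $L_{\boldsymbol z}$ varies by at most $A/|T_i|$ on every cell of every block $T_i$, then $c\in G$ with probability at least $1-\beta$.

On i.i.d. data, the condition on the cells follows from the usual net argument.

**Lemma 3.5.** Fix at most $n$ nonempty blocks, and let $A_0=2d\ln(nm+1)+\ln(n/\beta)$. If the $nm$ points are i.i.d., then with probability at least $1-\beta$ the following holds for every block $T$. Any two concepts $c,c'$ in the same cell of $T$ satisfy $\mathrm{dis}_{\boldsymbol x}(c,c')\le A_0/(m|T|)$.

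Since the witness belongs to $\mathcal C$, we need uniform convergence only for $\mathcal C$. This gives our main upper bound.

**Theorem 3.6.** For every $\varepsilon>0$ and $\alpha,\beta,\gamma\in(0,1)$, the class $\mathcal C$ has an $\varepsilon$-differentially private $(\alpha,\beta,\gamma)$-pointwise proper agnostic learner that satisfies (1) and uses
$$\widetilde O\Big(\frac{\mathrm{VC}(\mathcal C)\,\mathrm{RepD}(\mathcal C)}{\alpha\varepsilon}+\frac{\mathrm{VC}(\mathcal C)}{\alpha^2}\Big)$$
examples.

The released hypothesis generalizes because its witness does, even when $n$ is far smaller than $R$.

**Corollary 3.7.** Let $\varepsilon\ge1$ and $\alpha,\beta\le1/100$. The sample complexity of $(\alpha,\beta)$-agnostically learning $\mathcal C$ with $\varepsilon$-differential privacy is $\widetilde O\big(\frac{dR}{\alpha\varepsilon}+\frac d{\alpha^2}\big)$ and $\Omega\big(\frac R{\alpha\varepsilon}+\frac d{\alpha^2}\big)$. For bounded $d$, these match up to logarithmic factors.

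## 4 User-Level Privacy

We now let each user hold $m$ i.i.d. examples. We rely on two results of Li, Wang and Ye. The first is their user-level learner, stated together with the witness that their proof constructs.

**Lemma 4.1** ([LWY24, Theorem 4.6 and its proof]). For $\varepsilon\le1$, there is an $\varepsilon$-differentially private algorithm on $\widetilde O\big(\frac R\varepsilon+\frac R{\sqrt m\alpha\varepsilon}+\frac d{m\alpha^2}\big)$ users whose output $h_0$ has the following property. With probability at least $1-\beta$, some $c_0\in\mathcal C$ satisfies $\mathrm{err}_{\mathcal D}(c_0)\le\mathrm{opt}+\alpha$ and $\mathrm{dis}_{\mathcal D_{\mathcal X}}(c_0,h_0)\le\alpha$.

**Lemma 4.2** ([LWY24, Lemma 4.4]). Fix an integer $s_0\ge0$, and say that a user *separates* two concepts if they disagree on more than $s_0$ of the user's points. Consider a class of VC dimension $d$, and let $n\ge\frac{96}\theta\big(2d\ln\frac{384m}\theta+\ln\frac4\beta\big)$. With probability at least $1-\beta$, every pair that a random user separates with probability greater than $\theta$ is separated by more than $\theta n/2$ of the $n$ users.

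After running Lemma 4.1, it remains to release a sketch of a concept close to $h_0$. We run Algorithm 1 on fresh users with the clipped loss
$$\phi(c,\boldsymbol z_i)=\min\Big(1,\ \frac{m\cdot\mathrm{dis}_{\boldsymbol x_i}(c,h_0)}s\Big),\qquad s=\max(1,m\alpha).\tag{4}$$
This loss amplifies a disagreement of $\alpha$ to a loss of order $\min(1,m\alpha)$. It is also $(m/s)$-Lipschitz in $\mathrm{dis}_{\boldsymbol x}$, so Lemma 3.5 lets us take $A=\widetilde O(1+d/s)$.

**Theorem 4.3.** For $\varepsilon\le1$, the class $\mathcal C$ has an $\varepsilon$-differentially private $(\alpha,\beta,\gamma)$-pointwise proper agnostic learner that satisfies (1) and uses
$$\widetilde O\Big(\frac R\varepsilon+\frac{dR}{m\alpha\varepsilon}+\frac R{\sqrt m\,\alpha\varepsilon}+\frac d{m\alpha^2}\Big)$$
users.

## 5 A Lower Bound for Pointwise Proper Learning

In this section we show that the product $dR$ is unavoidable. Fix integers $k\ge4$ and $r\ge k^2\log_2k$. Put $q=2^{20r}$ and $N=2^{21r}$, and identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$.

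A concept is indexed by *keys* $a\in[N]^k$ and *secrets* $t\in\mathbb Z_q^k$. The encryption of secret $i$ under key $j$ is $t_i+p_{ij}(a_j)\in\mathbb Z_q$, where the functions $p_{ij}$ come from the next lemma.

**Lemma 5.1.** There are functions $p_{ij}:[N]\to\mathbb Z_q$, for $i,j\in[k]$, with two properties.

1. If a random variable $Y$ on $[N]$ takes each value with probability at most $1/q$, then $\sum_{i}\big(20r-H(p_{ij}(Y))\big)\le2r$ for every $j$.
2. If $(a,t)$ and $(a',t')$ differ in exactly $u\ge1$ of their $2k$ coordinates, then fewer than $3u$ pairs $(i,j)$ satisfy both $a_j\ne a'_j$ and $t_i+p_{ij}(a_j)=t'_i+p_{ij}(a'_j)$.

The first property says that leaking $r$ bits of a key leaks only $2r$ bits in total when summed over its $k$ pads. The second keeps the VC dimension small.

The domain has three kinds of points, which the concept $c_{a,t}$ labels as follows.

- A dummy point $\bot$ has label $0$.
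- A *training point* $(j,v,t')\in[k]\times[N]\times\mathbb Z_q^k$ has label $1$ exactly when $v=a_j$ and $t'=t$.
- A *test point* $(i,b,\theta)\in[k]\times\mathbb Z_q^k\times\mathbb Z_q$ has label $1$ exactly when $t_i\ge\theta$ and $b_j=t_i+p_{ij}(a_j)$ for more than $k/2$ indices $j$.

Let $\mathcal C_{k,r}$ be the class of all these concepts. Short fingerprints of the $k^2$ ciphertexts show which entries of $b$ are valid. If most entries are valid, a random key is likely to decrypt one of them. This gives a small representation.

**Lemma 5.2.** We have $k\le\mathrm{VC}(\mathcal C_{k,r})=O(k\log k)$ and $\mathrm{RepD}(\mathcal C_{k,r})=O(r)$.

An ordinary learner may ignore test points if the training distribution contains none. A pointwise proper learner must classify them correctly whenever all near-optimal concepts agree.

**Theorem 5.3.** Let $\varepsilon\le1$, $\alpha\le1/3$ and $\beta+\gamma\le1/4$. Every $\varepsilon$-differentially private $(\alpha,\beta,\gamma)$-pointwise proper learner for $\mathcal C_{k,r}$, with $m$ examples per user, needs
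$$n>\frac{kr}{30\,m\alpha\varepsilon}$$
users, even on realizable distributions.

Taking $k=\Theta(d/\log d)$ and $r=\Theta(R)$ gives the product term announced in Section 1.1. For $\alpha,\beta\le1/100$, the non-private lower bound [AB99], applied to the witness, gives the further term $\Omega(k/(m\alpha^2))$. Since $\log_2|\mathcal C_{k,r}|=41kr$, pointwise properness is as expensive as exact properness for this class at the item level.

## 6 Conclusion

A pure private hypothesis can be made to agree with a near-optimal concept at each point, and the worst-case price is a factor of the VC dimension in the privacy term. Enough examples per user absorb this factor.

Three questions remain. For $R<d^2$, our lower bound gives only $R^{3/2}$ in place of $dR$. For ordinary learning at large $\varepsilon$, we do not know whether the factor $d$ is needed. Finally, our learners are information-theoretic, and efficient versions for natural classes would be of interest.

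## A Proof of Lemma 2.4

Let $\mathcal P$ be an optimal representation, and let $\pi_1$ be the law of a uniform member of $\mathcal H\sim\mathcal P$. Let $\mathcal W$ be the set of probability densities with respect to $\pi_1$ that are bounded by $e^{R+1}$. It is convex and weak-$*$ compact in $L^\infty(\pi_1)$.

Fix $c$. For every $Q$, the set $\{h:\mathrm{dis}_Q(c,h)\le1/4\}$ has $\pi_1$-measure at least $\frac34e^{-R}$. Conditioning on this set gives a member of $\mathcal W$ with expected disagreement at most $1/4$ under $Q$. By the minimax theorem, for each finite set of points, some member of $\mathcal W$ errs with probability at most $1/4$ at every point of that set. These constraints are weak-$*$ closed, so by compactness one member satisfies them at all points of $\mathcal X$.

Take the pointwise majority of $\ell=\lceil8\ln(1/\delta)\rceil$ independent draws from this member, breaking ties toward $0$. By Hoeffding's inequality, it errs at each point with probability at most $e^{-\ell/8}\le\delta$. Its law is at most $e^{\ell(R+1)}\pi$, where $\pi$ is the law of the majority of $\ell$ independent draws from $\pi_1$. ∎

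## B Proofs from Section 3

We omit the subscript $\boldsymbol z$ when the dataset is fixed. Since the loss term is linear in $\mu$, identity (2) gives
$$F(\mu)=H(p)-H(\mathbf V\mid h)+\sum_Vp_VF(\nu_V).\tag{5}$$
We also use the Gibbs formula $\max_p\big(H(p)+\sum_Vp_Vy_V\big)=\ln\sum_Ve^{y_V}$.

### B.1 Proof of Lemma 3.1

Let $\theta=\delta e^{-B}$, and choose $\mu_V\in\Delta(V)$ with $I(\mu_V)\ge\mathrm{Cap}(V)-\theta$. Given $\nu\in\Delta(V)$, put $\mu=(1-\theta)\mu_V+\theta\nu$. We have the identity
$$\sum_c\nu(c)\,\mathrm{KL}(w_c\|w_\mu)=I(\nu)+\mathrm{KL}(w_\nu\|w_\mu),$$
and the same identity with $\mu_V$ in place of $\nu$. Hence
$$\mathrm{Cap}(V)\ge I(\mu)\ge(1-\theta)\big(\mathrm{Cap}(V)-\theta\big)+\theta I(\nu)+\theta\,\mathrm{KL}(w_\nu\|w_\mu).$$
Rearranging gives $\mathrm{KL}(w_\nu\|w_\mu)\le\mathrm{Cap}(V)-I(\nu)+1$. The lemma follows because $w_\mu\le w_{\mu_V}+\theta e^B=w_{\mu_V}+\delta$. ∎

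### B.2 Proof of Lemma 3.2

Choose $\nu_V\in\Delta(V)$ for each cell $V\subseteq U$. Let $p_V\propto e^{F(\nu_V)}$ and $\mu=\sum_Vp_V\nu_V$.

The cell of $c\sim\mu$ is determined by at most $nm$ labels, and $h\sim w_c$ predicts each of them with error probability at most $\delta$. The binary entropy of $\delta$ is at most $2\sqrt\delta$. Fano's inequality therefore gives $H(\mathbf V\mid h)\le2nm\sqrt\delta\le1$. By (5),
$$\Phi(U)\ge F(\mu)\ge\ln\sum_{V\subseteq U}e^{F(\nu_V)}-1.$$
Now take the supremum over the finitely many distributions $\nu_V$. ∎

### B.3 Proof of Lemma 3.3

Write $\mu=\sum_Vp_V\nu_V$, summing over the cells of $T$ with $p_V>0$. For each such cell,
$$\Phi(V)\ge\mathrm{Cap}(V)-\lambda\max_VL\qquad\text{and}\qquad F(\nu_V)\le I(\nu_V)-\lambda\max_VL+\lambda\eta.$$
Together with Lemma 3.1, these give
$$\mathrm{KL}(w_{\nu_V}\|w_{\mu_V}+\delta)\le\Phi(V)-F(\nu_V)+\lambda\eta+1.$$
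By the log-sum inequality,
$$\begin{aligned}
\mathrm{KL}(w_\mu\|g_{\sigma_T})&\le\sum_Vp_V\Big(\ln p_V+\Phi(\mathcal C)-\Phi(V)+\mathrm{KL}(w_{\nu_V}\|w_{\mu_V}+\delta)\Big)\\
&\le\Phi(\mathcal C)-\Big(H(p)+\sum_Vp_VF(\nu_V)\Big)+\lambda\eta+1.
\end{aligned}$$
By (5), the expression in the last parentheses is at least $F(\mu)\ge\Phi(\mathcal C)-1$. ∎

### B.4 Proof of Lemma 3.4

Let $L^*=\min L$ and $Z=\int f_{\boldsymbol z}\,d\pi$. Our parameters satisfy $B=O\big(R\ln(nm/(\beta\gamma))\big)$, $e^{-B}\le\delta^2$ and $\delta\le\rho$.

**The algorithm is well defined.** We have $2^J\le2+4B/\kappa$. For $C_0$ large enough, (3) gives $2^J\le n$, so $J\le\Lambda$. It also gives $\lambda\le\kappa n$. The number of users in all the blocks is at most
$$\sum_{j<J}2^{j+3}A\Big(\frac2\tau+\frac{4\Lambda\lambda}{\kappa2^j}\Big)=O\Big(\frac A\tau\Big(1+\frac{B\Lambda^2}\varepsilon\Big)\Big),$$
which is at most $n$ by (3). In particular, $M\le n$.

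For Step 1, a point mass on a minimizer shows that $\Phi(G)\ge-\lambda L^*$. If $G\ne\mathcal C$, then $\Phi(\mathcal C\setminus G)\le B-\lambda(L^*+\tau)\le\Phi(G)$. By (5) and the Gibbs formula, $\Phi(\mathcal C)\le\Phi(G)+\ln2$. Since $\ln2<1$, a suitable $\sigma_0$ exists.

**Privacy.** Let $\boldsymbol z,\boldsymbol z'$ differ in one user. Let $S_0$ consist of $0$ and the index of the block containing that user, if there is one. For $i\notin S_0$, the cells of $T_i$ are the same on both datasets. So $g_{\sigma_i}$ changes by a factor of at most $e^{2\lambda/n}\le e^{2\kappa}$.

If $S$ attains the minimum defining $f_{\boldsymbol z}(h)$, then using $S\cup S_0$ for $\boldsymbol z'$ shows that $f_{\boldsymbol z'}(h)\le e^{4\kappa}f_{\boldsymbol z}(h)$. The same holds with the datasets exchanged. The normalized densities therefore differ by a factor of at most $e^{8\kappa}=e^\varepsilon$.

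**Pointwise agreement.** Taking $S=\emptyset$ shows that $f_{\boldsymbol z}\le g_\sigma$. The joint density of $(c,h)$ is therefore at most
$$\frac{\sigma(c)\,(w_c(h)+\delta)}Z.\tag{6}$$
On every dataset, $f_{\boldsymbol z}\ge g_{\sigma_*}$, so $Z\ge\rho$. By Lemma 3.2, the mass of $\sigma$ is at most $\rho+1+eM\le4n$. For each $c$, the event $h(\xi(c))\ne c(\xi(c))$ has mass at most $2\delta$ under $w_c+\delta$. The probability in (1) is thus at most $8n\delta/\rho\le\gamma$.

**The normalizer is large.** From now on, assume the condition on the cells. Then $L$ varies by at most $\eta_j$ on each cell of a level-$j$ block.

Let $u=w_{\sigma_0}$, and let $g=g_{\sigma_i}$ for a level-$j$ block $T_i$. By Lemma 3.2, $\int g\,d\pi\le e(1+\delta)\le3$. Lemma 3.3 and the inequality $(\ln y)_+\le y$ give
$$\mathbb E_{h\sim u}\Big(\ln\frac ug\Big)_+=\mathrm{KL}(u\|g)+\mathbb E_{h\sim u}\Big(\ln\frac gu\Big)_+\le\lambda\eta_j+5\le\frac{\kappa2^j+20\Lambda}{4\Lambda}.$$
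Say that this block *covers* $h$ if $g(h)\ge e^{-\kappa2^j-20\Lambda}u(h)$. By Markov's inequality, it fails to cover $h\sim u$ with probability at most $1/(4\Lambda)$. By Markov's inequality again, more than half of the level-$j$ blocks fail with probability at most $1/(2\Lambda)$.

There are at most $\Lambda$ levels. So with probability at least $1/2$ over $h\sim u$, every level $j$ has at least $2^{j+1}$ blocks that cover $h$. Fix such an $h$, and consider the term of the minimum indexed by $S$.

- If $S=\emptyset$, the term is at least $g_{\sigma_0}(h)\ge u(h)$.
- If $2^j\le|S|<2^{j+1}$ for some $j<J$, a level-$j$ block outside $S$ covers $h$. The term is at least $e^{-20\Lambda}u(h)$.
- If $|S|\ge2^J$, the term is at least $e^{2B}\rho\delta\ge e^{2B}\delta^2\ge e^B\ge u(h)$.

Thus $f_{\boldsymbol z}\ge e^{-20\Lambda}u$ on a set of $u$-probability at least $1/2$. It follows that $Z\ge\zeta$.

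**The witness is accurate.** Fix a block $T_i$, and let $U$ be the union of its cells that meet $\mathcal C\setminus G$. Every concept in $U$ has loss at least $L^*+\tau/2$. If $U$ is nonempty, then
$$\Phi(U)\le B-\lambda L^*-2B\le\Phi(\mathcal C)-B.$$
Lemma 3.2 now gives $\sigma_i(\mathcal C\setminus G)\le e^{1-B}\le3\delta$. Since $\sigma_0$ is supported on $G$, we obtain $\sigma(\mathcal C\setminus G)\le\rho+3n\delta\le1.3\rho$. By (6),
$$\Pr[c\notin G]\le\frac{1.3\rho(1+\delta)}\zeta\le\beta.\qquad∎$$

### B.5 Proof of Lemma 3.5

Condition on the multiset of the $nm$ points. By exchangeability, the points of a block $T$ form a uniform sample of size $m|T|$ drawn without replacement. By Sauer's lemma, $\mathcal C$ induces at most $(nm+1)^d$ labelings of the multiset.

Two labelings that differ on more than an $A_0/(m|T|)$ fraction of the points agree on the block with probability at most $e^{-A_0}$. A union bound over pairs of labelings and over blocks gives failure probability at most $n(nm+1)^{2d}e^{-A_0}=\beta$. ∎

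### B.6 Proof of Theorem 3.6

Run Algorithm 1 with $m=1$, $L_{\boldsymbol z}=\mathrm{err}_{\boldsymbol z}$, $\tau=\alpha/2$ and $A=A_0$. Use confidence parameter $\beta/3$ in Lemmas 3.4 and 3.5. Condition (3) holds for all $n$ above a threshold of order $\widetilde O\big(\frac d\alpha+\frac{dR}{\alpha\varepsilon}\big)$.

Privacy and (1) follow from Lemma 3.4. With probability at least $1-2\beta/3$, the witness has empirical error within $\alpha/2$ of the minimum. By uniform convergence [AB99], $O\big((d+\ln(3/\beta))/\alpha^2\big)$ examples ensure that $|\mathrm{err}_{\boldsymbol z}(c)-\mathrm{err}_{\mathcal D}(c)|\le\alpha/4$ for all $c\in\mathcal C$, with probability at least $1-\beta/3$. When both events occur, the witness has error at most $\mathrm{opt}+\alpha$. ∎

### B.7 Proof of Corollary 3.7

For the upper bound, apply Theorem 3.6 with parameters $(\alpha/2,\beta/2,\alpha\beta/4)$ and use Markov's inequality as in Section 2.1.

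The bound $n=\Omega(d/\alpha^2)$ holds without privacy [AB99]. For the other term, we recall the argument of [BNS19] to confirm that it allows large $\varepsilon$.

Fix $x_0\in\mathcal X$. Given $c$ and $Q$, draw each point from $Q$ with probability $4\alpha$, let it be $x_0$ otherwise, and label it by $c$. With probability at least $1/2$, at most $16\alpha n$ points differ from $x_0$ and the output satisfies $\mathrm{dis}_Q(c,h)\le1/4$. By group privacy, the learner returns such an $h$ with probability at least $\frac12e^{-16\alpha\varepsilon n}$ when given $n$ copies of $(x_0,c(x_0))$.

Now collect $\lceil3e^{16\alpha\varepsilon n}\rceil$ independent outputs on each of the two constant datasets at $x_0$. This random class represents $\mathcal C$, so $R\le16\alpha\varepsilon n+\ln8$. The non-private bound gives $\alpha\varepsilon n=\Omega(1)$, and hence $n=\Omega(R/(\alpha\varepsilon))$. ∎

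## C Proof of Theorem 4.3

Split the users into two groups. Each of the five probabilistic statements below is invoked with confidence parameter $\beta/5$.

On the first group, run Lemma 4.1 with accuracy $\alpha/1000$, and condition on its output $h_0$. Let $s=\max(1,m\alpha)$ and $\theta=m\alpha/s$. On the second group, of size $n$, run Algorithm 1 with the loss (4), $\tau=\theta/500$ and $A=\max(1,A_0/s)$. Condition (3) asks for
$$n=\widetilde O\Big(\Big(1+\frac ds\Big)\frac s{m\alpha}\cdot\frac R\varepsilon\Big)=\widetilde O\Big(\frac R\varepsilon+\frac{dR}{m\alpha\varepsilon}\Big).$$
The groups are disjoint, so the whole algorithm is $\varepsilon$-differentially private. Property (1) holds for each value of $h_0$, and hence overall.

We turn to accuracy. We have $|L(c)-L(c')|\le\frac ms\mathrm{dis}_{\boldsymbol x}(c,c')$, so Lemma 3.5 supplies the condition on the cells. By Lemma 3.4, the witness satisfies $L(c)\le\min L+\theta/500$.

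The concept $c_0$ of Lemma 4.1 does not depend on the second group, and $\mathbb E\,L(c_0)\le\theta/1000$. By a Chernoff bound, $\widetilde O(1/\theta)$ users ensure that $L(c_0)\le\theta/500$. The witness therefore has $L(c)\le\theta/250$.

Now consider any $c'\in\mathcal C$ with $p=\mathrm{dis}_{\mathcal D_{\mathcal X}}(c',h_0)>\alpha/2$. The number $Y$ of disagreements on a random user has law $\mathrm{Bin}(m,p)$. By the Paley–Zygmund inequality,
$$\Pr\Big[Y>\frac{m\alpha}4\Big]\ge\Pr\Big[Y>\frac{mp}2\Big]\ge\frac14\cdot\frac{mp}{mp+1}\ge\frac14\cdot\frac{m\alpha}{m\alpha+2}\ge\frac\theta{12}.$$
Since $Y$ is an integer, $Y>m\alpha/4$ implies $Y\ge s/4$, so such a user has loss at least $1/4$.

Apply Lemma 4.2 to $\mathcal C\cup\{h_0\}$, which has VC dimension at most $d+1$. Use $s_0=\lfloor m\alpha/4\rfloor$ and probability parameter $\theta/13$. This needs $\widetilde O(d/\theta)=\widetilde O(d+d/(m\alpha))$ users, which is within our bound because $d=O(R)$. It shows that every such $c'$ has $L(c')>\theta/104$.

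The witness has smaller loss, so $\mathrm{dis}_{\mathcal D_{\mathcal X}}(c,h_0)\le\alpha/2$. Finally,
$$\mathrm{err}_{\mathcal D}(c)\le\mathrm{err}_{\mathcal D}(c_0)+\mathrm{dis}_{\mathcal D_{\mathcal X}}(c_0,h_0)+\mathrm{dis}_{\mathcal D_{\mathcal X}}(h_0,c)\le\mathrm{opt}+\alpha.\qquad∎$$

## D Proofs from Section 5

Throughout this appendix, we use $r\ge2k^2$ and $k\ge4$.

### D.1 Proof of Lemma 5.1

Choose all values $p_{ij}(v)$ independently and uniformly. We show that each property fails with probability less than $1/2$.

**Property 1.** A distribution bounded by $1/q$ is a mixture of uniform distributions on sets of size $q$. By concavity of entropy, it suffices to treat $Y$ uniform on such a set $U$.

Fix $U$ and $j$. For each $i$, the law of $p_{ij}(Y)$ is the empirical distribution of $q$ independent uniform symbols, and these laws are independent across $i$. There are at most $\binom{2q-1}q\le4^q$ possible empirical distributions. By the method of types [CT06], a given one, $P$, occurs with probability at most $2^{-q(20r-H(P))}$. The sum in Property 1 therefore exceeds $2r$ with probability at most $4^{qk}2^{-2rq}$.

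There are at most $(eN/q)^q=(e2^r)^q$ sets $U$. The total failure probability is at most $k(e4^k2^{-r})^q<1/2$.

**Property 2.** Fix $u$. The equations in question depend only on which $u$ coordinates differ and on the two values in each of them, since equal secrets cancel. There are at most $(2k)^uN^{2u}$ such choices, and at most $k^{6u}$ sets of $3u$ pairs $(i,j)$.

For pairs with $a_j\ne a'_j$, the equations hold independently, each with probability $1/q$. The failure probability is thus at most $\sum_{u\ge1}(2k^72^{-18r})^u<1/2$. ∎

### D.2 Proof of Lemma 5.2

**VC dimension.** The $k$ training points $(j,1,\mathbf 0)$ are shattered, which gives the lower bound.

For the upper bound, let $\mathcal G$ be the class of functions $(i,j,y)\mapsto\mathbf 1[y=t_i+p_{ij}(a_j)]$, indexed by $(a,t)$. We claim that $\mathrm{VC}(\mathcal G)\le14k$.

A shattered set uses each pair $(i,j)$ at most once, because it can be labeled all ones. We may thus view it as a bipartite graph whose $2k$ vertices are the coordinates of $(a,t)$. Suppose that it has more than $14k$ edges. Repeatedly deleting vertices of degree at most $7$ leaves a nonempty subgraph of minimum degree at least $8$.

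Let $(a,t)$ label all edges of this subgraph $1$, and let $(a',t')$ label exactly one of them $0$. We may assume that the two agree on all coordinates outside the subgraph. They differ in $u\ge1$ coordinates, and these vertices meet at least $4u$ edges of the subgraph. At least $4u-1\ge3u$ of those edges satisfy $t_i+p_{ij}(a_j)=t'_i+p_{ij}(a'_j)$. Each such edge has $a_j\ne a'_j$, since otherwise both of its endpoints would be unchanged. This contradicts Property 2 and proves the claim.

Now consider any $\ell$ points of the domain. Their labels are determined by three things:

- the values of a member of $\mathcal G$ on at most $k\ell$ fixed inputs;
- the position of each $t_i$ among at most $\ell$ thresholds;
- for each $j$, which training point with first coordinate $j$, if any, is positive.

By Sauer's lemma, there are at most $(k\ell+1)^{14k}(\ell+1)^{2k}$ labelings. This is less than $2^\ell$ for some $\ell=O(k\log k)$.

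**Representation dimension.** Draw a uniformly random function $\psi$ that maps training points and elements of $\mathbb Z_q$ to $[32k]$. Also draw five independent uniform indices in $[k]$.

The *message* of $c_{a,t}$ consists of the $k$ values $\psi(j,a_j,t)$, the $k^2$ values $\psi(t_i+p_{ij}(a_j))$, and the keys at the five indices. It has $O(k^2\log k+r)=O(r)$ bits. A message defines a hypothesis as follows.

- At $\bot$, output $0$.
- At a training point with first coordinate $j$, output $1$ exactly when its $\psi$-value matches the stored value for $j$.
- At a test point $(i,b,\theta)$, let $E$ be the set of $j$ for which $\psi(b_j)$ matches the stored value for $(i,j)$. If $|E|\le k/2$, or if none of the five indices lies in $E$, output $0$. Otherwise, take the first sampled index $j\in E$ and output $\mathbf 1[(b_j-p_{ij}(a_j))\bmod q\ge\theta]$.

At any fixed point, a false match has probability at most $1/32$. When more than half of the entries of $b$ are valid, all five indices miss the valid entries with probability at most $1/32$. If neither event occurs, the output is correct.

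The expected disagreement under any $Q$ is therefore at most $1/16$. By Markov's inequality, the random class of hypotheses defined by all possible messages represents $\mathcal C_{k,r}$. ∎

### D.3 Proof of Theorem 5.3

A user-level private learner on $n$ users is an item-level private learner on $nm$ examples, so we may assume $m=1$. Suppose, for a contradiction, that $3\alpha\varepsilon n\le kr/10$.

Draw $(a,t)$ uniformly. Let $\mathcal D_{a,t}$ put mass $1-3\alpha$ on $(\bot,0)$ and mass $3\alpha/k$ on each example $((j,a_j,t),1)$. Let $\omega\in\{0,\dots,k\}^n$ record which of these $k+1$ examples occupies each position of the dataset, with $0$ for the dummy. Then $\omega$ is independent of $(a,t)$. Let $n_j$ be the number of occurrences of $j$ in $\omega$.

Write $W=(h,\omega)$ and $b^i=(t_i+p_{ij}(a_j))_{j\in[k]}$. We bound $\sum_iH(t_i\mid W,b^i)$ in two ways.

**Accuracy makes the entropy small.** A concept with error at most $\alpha$ on $\mathcal D_{a,t}$ has the secrets $t$ and shares at least $2k/3$ keys with $a$. It therefore labels $(i,b^i,\theta)$ by $\mathbf 1[t_i\ge\theta]$ for every $\theta$.

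For $1\le\ell\le20r$, let $\theta_\ell$ consist of the top $\ell-1$ bits of $t_i$, followed by a one and then zeros. The $\ell$-th bit of $t_i$ equals $\mathbf 1[t_i\ge\theta_\ell]$. Given $(a,t)$, the point $(i,b^i,\theta_\ell)$ is fixed. So $h(i,b^i,\theta_\ell)$ equals that bit with probability at least $1-\beta-\gamma\ge3/4$.

This guess is a function of $W$, $b^i$ and the preceding bits. The binary entropy of $1/4$ is less than $0.815$, so Fano's inequality and the chain rule give
$$\sum_iH(t_i\mid W,b^i)\le16.3\,kr.\tag{7}$$

**Privacy makes the entropy large.** The pair $(t_i,b^i)$ is in bijection with $\big(t_i,(p_{ij}(a_j))_j\big)$, and $H(b^i\mid W)\le20kr$. By the chain rule, and because further conditioning cannot increase entropy,
$$H(t_i\mid W,b^i)\ge H(t_i\mid W)-\sum_j\Big(20r-H\big(p_{ij}(a_j)\mid W,t,a_{-j}\big)\Big).\tag{8}$$
Here $a_{-j}$ denotes all keys other than $a_j$.

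Given $\omega$, changing $(a,t)$ alters at most $\sum_{j\ge1}n_j$ examples. By group privacy and Bayes' rule, the conditional law of $t$ given $W$ is at most $\exp(\varepsilon\sum_{j\ge1}n_j)$ times the uniform law. Hence
$$\sum_iH(t_i\mid W)\ge H(t\mid W)\ge20kr-3\alpha\varepsilon n\log_2e\ge19.85\,kr.\tag{9}$$

Changing $a_j$ alone alters only $n_j$ examples. So given $(W,t,a_{-j})$, each value of $a_j$ has probability at most $e^{\varepsilon n_j}/N$. This is at most $1/q$ unless $e^{\varepsilon n_j}>2^r$. Since $n_j$ is binomial and $\varepsilon\le1$,
$$\mathbb E\,e^{\varepsilon n_j}\le\exp\Big((e^\varepsilon-1)\frac{3\alpha n}k\Big)\le e^{r/5}.$$
The exceptional event thus has probability at most $e^{r/5}2^{-r}\le2^{-r/2}\le1/(100k)$.

Outside this event, we apply Property 1 of Lemma 5.1 to the conditional law of $a_j$. On the event, we use the trivial bound $20kr$. For every $j$, this gives
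$$\sum_i\Big(20r-H\big(p_{ij}(a_j)\mid W,t,a_{-j}\big)\Big)\le2r+\frac{20kr}{100k}=2.2\,r.\tag{10}$$

Summing (8) over $i$ and applying (9) and (10), we obtain
$$\sum_iH(t_i\mid W,b^i)\ge17.65\,kr,$$
which contradicts (7). ∎
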